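# On affine scaling for asymmetric variational inequalities; non-convergence and an additive complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perakis and Zaretsky asked whether their affine scaling method converges for asymmetric variational inequalities. We show that, in its short step form, it need not. For every step radius and every positive amount of asymmetry, it fails on a strongly monotone affine problem in the plane, from an open set of starting points.

We then add a centering term and an extragradient step. Suppose the problem function is monotone and $L$-Lipschitz, and the feasible region has diameter $D$ and a self-concordant barrier with parameter $\nu$. Started near the analytic center, the new method reaches primal gap $\varepsilon$ in $O(LD^2/\varepsilon+\sqrt\nu\log(1/\varepsilon))$ steps, where problem data inside the logarithm are suppressed. For a $\mu$-strongly monotone function the bound is $O((L/\mu+\sqrt\nu)\log(1/\varepsilon))$. Each step factors one matrix and stays inside a Dikin ellipsoid. The first order cost and the interior point cost therefore add, whereas computing projections with the barrier multiplies them. Neither term can be removed by a deterministic method that moves in this way.

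**Key Words:** Variational inequalities, Affine scaling, Interior-point methods, Extragradient method, Complexity

**AMS Subject Classifications:** Primary 90C33; Secondary 90C51, 90C60

## 1 Introduction

Given a convex set $K\subseteq\mathbb R^n$ and a function $f:K\to\mathbb R^n$, the variational inequality problem (VIP) is to find

$$x^*\in K \text{ with } f(x^*)'(x-x^*)\ge0 \text{ for every } x\in K. \tag{1}$$

For a monotone $f$ with a symmetric Jacobian, this is convex minimization. Games and many network equilibrium models have asymmetric Jacobians, and then no objective function is available to measure progress.

Perakis and Zaretsky [20] looked for methods for (1) that have complexity bounds and also have cheap iterations. They obtained bounds for cutting plane methods; see [1] for recent work in that direction. For cheap iterations they turned to Dikin's affine scaling (AS) method [7], which uses one value of $f$ and one linear system to choose a direction. They proved convergence for symmetric problems under additional assumptions and left the asymmetric case open. Other analyses of affine scaling, such as [21], [22], [24], also concern optimization. For related descent methods, steepest descent is known to tolerate some asymmetry [10], and the Frank-Wolfe method has recently been analyzed for monotone problems [11].

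Two other families of methods have complexity bounds.

*Projection methods* descend from the extragradient method [12]. They need $O(LD^2/\varepsilon)$ iterations for monotone problems [14], [5], [25], and $O((L/\mu)\log(1/\varepsilon))$ for strongly monotone ones [18]. Every iteration projects onto $K$. If $K$ is accessed through a barrier with parameter $\nu$, the standard bound for one projection is $O(\sqrt\nu)$ Newton steps times a logarithm. The total is then the *product* of the two costs.

*Path following methods* need $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps [17, Chapter 7]. However, they use the Jacobian of $f$ and require $f$ to be compatible with the barrier, a condition that Lipschitz continuity does not imply.

Several papers combine the two families. The interior methods of [2], [6], [23] solve a nonlinear subproblem at each iteration, and [6] obtains the last iterate rate $O(k^{-1/2})$. The method closest to ours is that of Monteiro, Sicre and Svaiter [13]. It solves only linear systems, but it evaluates the Jacobian and assumes that the Jacobian is Lipschitz. Gatmiry and Mhammedi [8] replace projections by barrier Newton steps in online convex optimization. We know of no earlier bound for Lipschitz monotone problems in which the two costs above add.

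The contributions of this paper are:

- a negative answer to the question in [20] for the short step method stated there, with arbitrarily small asymmetry (Theorem 1);
- a modified method whose cost, from a point near the analytic center, is the *sum* of the first order and path following costs, with no nondegeneracy or differentiability assumption (Theorem 2);
- examples showing that both terms are needed (Proposition 2).

In Theorem 2 a known monotone linear part of $f$ does not contribute to $L$. The theorem therefore contains both the projection method rates and the $O(\sqrt\nu\log(1/\varepsilon))$ bound for monotone affine problems.

The rest of this section collects definitions. Section 2 gives the counterexample. Section 3 describes the new method, Section 4 analyzes it, and Section 5 concludes.

### 1.1 Preliminaries

#### 1.1.1 Monotonicity and the Gap Function

Throughout, $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute in all numbered statements.

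**Definition 1** A function $f$ is *$\mu$-strongly monotone* on $K$ if $(f(x)-f(y))'(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in K$. It is *monotone* if this holds with $\mu=0$. A matrix $M$ is *monotone* if $d'Md\ge0$ for all $d$.

**Definition 2** The *primal gap function* is $C_p(x)=\max_{u\in K}f(x)'(x-u)$. A point $x\in K$ is an *$\varepsilon$-approximate solution* if $C_p(x)\le\varepsilon$.

For a $\mu$-strongly monotone $f$ with solution $x^*$, we have $C_p(x)\ge f(x)'(x-x^*)\ge\mu\|x-x^*\|^2$.

#### 1.1.2 Barriers

Let $B$ be a self-concordant barrier for a compact convex set $K$ with nonempty interior. Write

$$H(x)=\nabla^2B(x),\qquad \|d\|_x=(d'H(x)d)^{1/2},\qquad \|g\|_x^*=(g'H(x)^{-1}g)^{1/2}.$$

The *Dikin ellipsoid* of radius $r$ at $x$ is $\{x+d:\|d\|_x\le r\}$. For a polytope with $m$ inequalities and slacks $s_i(x)$, the logarithmic barrier $-\sum_i\log s_i(x)$ has parameter $m$. Let $\omega(t)=t-\log(1+t)$. The following facts are standard [16, Sections 4.1 and 4.2].

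**Lemma 1** *Let $B$ have parameter $\vartheta$, and let $x,u$ be interior points of $K$.*

*(a) If $\lambda=\|d\|_x<1$, then $x+d$ is interior and $\|\nabla B(x+d)-\nabla B(x)-H(x)d\|_{x+d}^*\le\lambda^2/(1-\lambda)^2$.*

*(b) $B(u)\ge B(x)+\nabla B(x)'(u-x)+\omega(\|u-x\|_x)$.*

*(c) $\|\nabla B(x)\|_x^*\le\sqrt\vartheta$ and $\nabla B(x)'(u-x)\le\vartheta$.*

*(d) If $\eta=\|\nabla B(x)-g\|_x^*<1$, then $g=\nabla B(\bar x)$ for an interior point $\bar x$ with $\|\bar x-x\|_x\le\eta/(1-\eta)$.*

Part (a) is the quadratic convergence estimate for Newton's method, applied to $B$ minus a linear function.

# On the Convergence of Affine Scaling

## 2 The Asymmetric Case

In this section $K$ is a polytope and local norms refer to its logarithmic barrier. The method of [20, Section 5], without its stopping test, is as follows.

**The AS Method**

1. Fix $r\in(0,1)$ and an interior point $x^0$.
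2. Let $d^k$ minimize $f(x^k)'d$ subject to $\|d\|_{x^k}\le r$.
3. If $f(x^k+d^k)'d^k\le0$, set $\alpha_k=1$. Otherwise choose $\alpha_k\in(0,1)$ with $f(x^k+\alpha_kd^k)'d^k=0$.
4. Set $x^{k+1}=x^k+\alpha_kd^k$ and return to Step 2.

Let $a_1,\dots,a_m$ be equally spaced unit vectors in the plane, and consider

$$K=\{x\in\mathbb R^2: a_i'x\le1,\ i=1,\dots,m\},\qquad f(x)=\begin{pmatrix}1&-\kappa\\ \kappa&1\end{pmatrix}x. \tag{2}$$

The function $f$ is $1$-strongly monotone, the unique solution is the origin, and $\kappa$ measures the asymmetry. Taking the slacks $s_i=1-a_i'x$ as variables puts the problem in the standard form of [20] and does not change the iteration. Let $W(x)=\sum_i1/s_i$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\kappa\le1$, $0<r<1$ and $m\ge C/(\kappa r)$. If the AS method for (2) starts with $W(x^0)\ge m^2$, then $W(x^k)\ge m^2$ and $\|x^k\|>1/2$ for all $k$.*

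**Proof.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $m$ is large. If $\|x\|\le1/2$ then $W(x)\le2m<m^2$, so it suffices to prove the claim about $W$. A step at most doubles each slack, and hence at most halves $W$. We therefore only need to show that $W$ does not decrease in a step from a point $x$ with $m^2\le W(x)\le2m^2$.

*The slacks.* Let $\varrho=\|x\|$, so that $1/2<\varrho\le\sec(\pi/m)$. Let $\theta_i\in[-\pi,\pi]$ be the angle from $x$ to $a_i$. Then $s_i=1-\varrho+\varrho(1-\cos\theta_i)$. If $\varrho<1$,

$$m^2\le W(x)\lesssim\sum_i\frac1{1-\varrho+\theta_i^2}\lesssim\frac1{1-\varrho}+\frac m{\sqrt{1-\varrho}} .$$

Thus $|1-\varrho|\lesssim m^{-2}$ in every case. Since also $s_i\ge1/(2m^2)$, we obtain

$$s_i\asymp m^{-2}+\theta_i^2. \tag{3}$$

*The local norm.* Write a vector $d$ with components $d_1$ along $x$ and $d_2$ orthogonal to $x$, and put

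$$u_i=\frac{a_i'd}{s_i}=\frac{d_1\cos\theta_i+d_2\sin\theta_i}{s_i}.$$

By (3), $\|d\|_x^2=\sum_iu_i^2\lesssim m^4d_1^2+m^2d_2^2$. Choose consecutive indices $j,j+1$ whose angles are at most $2\pi/m$ in absolute value. Their slacks are of order $m^{-2}$, and their normals have determinant $\sin(2\pi/m)$. Cramer's rule gives $m^4d_1^2+m^2d_2^2\lesssim u_j^2+u_{j+1}^2$. Hence

$$\|d\|_x^2\asymp m^4d_1^2+m^2d_2^2\asymp u_j^2+u_{j+1}^2. \tag{4}$$

*The step.* The AS direction is $d=-tH(x)^{-1}f(x)$ with $t=r/\|f(x)\|_x^*$. The component of $f(x)$ orthogonal to $x$ has size $\kappa\varrho$. So (4) yields

$$\|f(x)\|_x^*\gtrsim\frac\kappa m,\qquad t\lesssim\frac{rm}\kappa,\qquad \|d\|\lesssim\frac rm,\qquad \sum_i\frac{u_i^2}{s_i}\gtrsim r^2m^2 .$$

For large $C$ we get $f(x+d)'d=-r\|f(x)\|_x^*+\|d\|^2<0$, so the full step is taken. Next,

$$\sum_i\frac{(1-s_i)u_i}{s_i}=x'H(x)d=-t\varrho^2 .$$

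Using this identity and $|u_i|<1$, we find absolute constants $c_1,c_2>0$ such that

$$W(x+d)-W(x)=\sum_i\frac1{s_i}\Big(u_i+\frac{u_i^2}{1-u_i}\Big)\ge\sum_iu_i-t\varrho^2+\frac12\sum_i\frac{u_i^2}{s_i}\ge c_1r^2m^2-c_2\frac{rm}\kappa .$$

The right side is positive when $C$ is large. ■

**Remarks:**

1. Every interior point within distance $m^{-2}$ of the boundary is a failing start.
2. The Jacobian in (2) is constant and the polygon is nondegenerate. Thus Jacobian similarity and nondegeneracy, both used in [20], cannot replace symmetry.
3. The theorem does not cover the long step variant or the variants with cuts that are tested in [20].

# On the Complexity of a Modified Method

## 3 An Extragradient Affine Scaling Method

### 3.1 Assumptions and Motivation

**Assumption 1** *$K$ is compact and convex, with nonempty interior and diameter at most $D$. It has a self-concordant barrier $b$ with parameter $\nu\ge1$.*

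**Assumption 2** *$f(x)=Mx+\varphi(x)$, where $M$ is a known monotone matrix. The function $\varphi$ is $L$-Lipschitz and $\mu$-strongly monotone on $K$, with $L>0$ and $0\le\mu\le L$.*

**Assumption 3** *We are given an interior point $x^0$ with $\nabla b(x^0)'\nabla^2b(x^0)^{-1}\nabla b(x^0)\le1600^{-2}$.*

Equality constraints are handled by working in the affine hull of $K$. The choice $M=0$ is always allowed. A point as in Assumption 3 is produced by the usual preliminary phase of path following, which does not involve $f$ [16, Section 4.2].

From now on $H$ and all local norms refer to

$$B(x)=b(x)+\frac\sigma2\|x-x^0\|^2,\qquad \sigma=\frac\nu{D^2}.$$

This function is self-concordant and $\sigma$-strongly convex. It is a barrier with parameter $2\nu$, because

$$|\nabla B(x)'d|\le\sqrt\nu\,(d'\nabla^2b(x)d)^{1/2}+\sqrt\nu\,(\sigma\|d\|^2)^{1/2}\le\sqrt{2\nu}\,\|d\|_x .$$

The following calculation motivates the method and is not used in the proofs. Let $p=f(x)+\beta\nabla B(x)$, let $\dot x=-p$, and let $\beta$ decrease with time. Then

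$$\frac{d}{dt}\frac{\|p\|^2}2\le-\mu\|p\|^2-\beta\|\dot x\|_x^2+|\dot\beta|\sqrt{2\nu}\,\|\dot x\|_x .$$

Movement in the Dikin norm, which is what costs Newton steps, reduces the Euclidean residual. So the iterates need not be kept in a small neighborhood of the central path. They may lag behind it, and $\|p\|^2$ pays for the Newton steps that are needed later.

### 3.2 The Tracking Procedure

We keep an interior point $x$ together with an estimate $g$ of $\nabla B(x)$.

**Definition 3** The *error* of the pair $(x,g)$ is $\|\nabla B(x)-g\|_x^*$. The pair is *accurate* if its error is at most $\bar\eta=1/800$.

The procedure below takes an accurate pair, a number $a>0$, a monotone matrix $G$ and a vector $z$. It returns an accurate pair satisfying $(I+G)x+ag=z$.

**Procedure Track$(x,g;a,G,z)$**

1. Put $R=z-(I+G)x-ag$ and $A=I+G+aH(x)$. Solve $Av=R$ and $Aw=a(g-\nabla B(x))$.
2. If $\|v\|_x\le16\bar\eta$, set $\tau=1$. Otherwise set $\tau=8\bar\eta/\|v\|_x$.
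3. Put $d=\tau v+w$, and replace $(x,g)$ by $(x+d,\ \nabla B(x)+H(x)d)$.
4. If $\tau=1$, return $(x,g)$. Otherwise go to Step 1.

We call one pass a *Dikin step*, and we call it *damped* if $\tau<1$. It needs one matrix factorization. For a polytope and $G=0$, the matrix $A$ is a positive combination of the AS matrix and the identity.

### 3.3 The Method

Let $h=1/(2L)$ and $\Gamma=D\|f(x^0)\|+LD^2$.

**The Extragradient AS Method**

1. Set $\beta_0=1600\,\Gamma$ and $g^0=-f(x^0)/\beta_0$.
2. At iteration $k=0,1,\dots$:

   (a) Let $y^k$ be the point returned by Track$(x^k,g^k;\,h\beta_k,\,0,\,x^k-hf(x^k))$.

   (b) Let $(x^{k+1},\tilde g^k)$ be the pair returned by Track$(x^k,g^k;\,h\beta_k,\,hM,\,x^k-h\varphi(y^k))$.

   (c) Set
$$\delta_k=\min\Big\{\frac{\bar\eta}{4\sqrt\nu},\ \frac{\mu+\sigma\beta_k}{64L}\Big\},\qquad \beta_{k+1}=(1-\delta_k)\beta_k,\qquad g^{k+1}=\frac{\tilde g^k}{1-\delta_k}.$$

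**Theorem 2** *Suppose Assumptions 1-3 hold. For every $T\ge1$, the first $T$ iterations use at most $3T$ Dikin steps and $2T+1$ evaluations of $\varphi$, all at interior points. Moreover,*

$$C_p(x^T)\le D\sqrt{\mu\nu\beta_T}+4\nu\beta_T. \tag{5}$$

*(a) If the method is run with $\mu=0$ and $0<\varepsilon\le\Gamma$, then $x^T$ is an $\varepsilon$-approximate solution after*

$$T=O\Big(\frac{LD^2}\varepsilon+\sqrt\nu\,\log\frac{2\nu\Gamma}\varepsilon\Big)\ \text{iterations.}$$

*(b) If $\mu>0$ and $0<\varepsilon\le\mu D^2$, then $x^T$ is an $\varepsilon$-approximate solution after*

$$T=O\Big(\frac L\mu\log\frac{2\mu D^2}\varepsilon+\sqrt\nu\,\log\frac{2\nu\Gamma}\varepsilon\Big)\ \text{iterations.}$$

**Remark:** The components have a history. Centering was added to affine scaling for linear programs in [3]. Steps (a) and (b) form an interior extragradient iteration [12], [2], and $y^k$ plays the role of the auxiliary point in the "smarter" cuts of [20]. The quadratic term in $B$ acts like the anchor in [25], [5]. Monotonicity of the extragradient residual was proved in [9], [4]. What we add is that the decrease of this residual bounds the total number of Newton steps.

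## 4 Complexity Analysis

### 4.1 Key Properties of the Tracking Procedure

For an interior point $u$, let $E(u;x,g)=B(u)-B(x)-g'(u-x)$.

**Lemma 2** *Let $(x,g)$ be accurate, with error $\eta$. For every interior $u$,*

$$E(u;x,g)\ge\frac\sigma4\|u-x\|^2-2\eta^2\qquad\text{and}\qquad g'(u-x)\le3\nu .$$

**Proof.** Put $t=\|u-x\|_x$. Averaging Lemma 1(b) with the strong convexity inequality gives

$$E(u;x,g)\ge\frac\sigma4\|u-x\|^2+\frac12\omega(t)-\eta t.$$

The first claim follows from $\sup_{t\ge0}(2\eta t-\omega(t))=-2\eta-\log(1-2\eta)\le4\eta^2$. For the second, take $\bar x$ from Lemma 1(d). By Lemma 1(c),

$$g'(u-x)=\nabla B(\bar x)'(u-\bar x)+g'(\bar x-x)\le2\nu+(\sqrt{2\nu}+\eta)\frac\eta{1-\eta}\le3\nu.\ ■$$

Consider one call of Track from an accurate pair $(x,g)$. Let $d_i$ be its $i$th step and $\Delta g_i$ the corresponding change in $g$. Let $\lambda_i$ be the local norm of $d_i$ at the point where the step starts. Let $\eta_i$ be the error and $R_i$ the residual before that step. Define

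$$c_i=d_i'\Delta g_i+d_i'Gd_i/a,\qquad Q=\sum_i\lambda_i^2 .$$

**Lemma 3** *The call ends after $N\le1+Q/(49\bar\eta^2)$ steps, with residual zero. All pairs are accurate, and*

$$\lambda_i\le17\bar\eta,\qquad \eta_{i+1}\le\lambda_i/40\le\bar\eta/2,\qquad c_i\ge\lambda_i^2-\eta_i\lambda_i . \tag{6}$$

*A damped step has $\tau_i<1/2$ and $c_i\ge42\bar\eta^2$.*

**Proof.** Suppose the current pair is accurate. Since $G$ is monotone,

$$a\|w\|_x^2\le w'Aw\le a\eta_i\|w\|_x,$$

so $\|w\|_x\le\bar\eta$. Hence $\lambda_i\le17\bar\eta$, and $\lambda_i\ge7\bar\eta$ for a damped step. Lemma 1(a) gives $\eta_{i+1}\le\lambda_i^2/(1-\lambda_i)^2\le\lambda_i/40$.

At the current pair, $\Delta g_i=\nabla B(x)-g+H(x)d_i$. This proves the last inequality in (6), and it shows that $c_i\ge42\bar\eta^2$ for a damped step. It also gives

$$(I+G)d_i+a\Delta g_i=\tau_iR_i=t_iR_1,\qquad\text{where } t_i=\tau_i\prod_{j<i}(1-\tau_j). \tag{7}$$

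Therefore $ac_i=(t_iR_1-d_i)'d_i\le t_i^2\|R_1\|^2/4$. So $t_i$ is bounded below by a positive constant on damped steps. As $\sum t_i\le1$, the call ends. The last step has $\tau=1$ and leaves residual zero. Every earlier step contributes at least $49\bar\eta^2$ to $Q$. ■

Let $(x^+,g^+)$ be the returned pair. By (6),

$$\sum_{i=1}^{N+1}\eta_i^2\le\eta_1^2+Q/1600. \tag{8}$$

The next two lemmas bound $Q$. The usual estimate for damped Newton steps would use the initial objective gap of the subproblem. That gap contains $\|x^+-x\|^2/(2a)$, which is too large for our purpose. Neither lemma has this term.

**Lemma 4** *With $\Delta x=x^+-x$,*

$$(g^+-g)'\Delta x+\Delta x'G\Delta x/a\ \ge\ Q/3-\eta_1^2 .$$

**Proof.** Call the left side $S$. We have $\sum t_i=1$, so $\|\Delta x\|^2\le\sum\|d_i\|^2/t_i$ by the Cauchy-Schwarz inequality. From (7),

$$aS=R_1'\Delta x-\|\Delta x\|^2\ge\sum_i\frac{(t_iR_1-d_i)'d_i}{t_i}=a\sum_i\frac{c_i}{t_i}.$$

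We claim that $\sum c_i/t_i\ge\sum c_i$. This is clear if $N=1$. Otherwise only $c_N$ can be negative, and $c_N\ge-\bar\eta^2/4$ by (6). Since $\tau_{N-1}<1/2$, we have $t_{N-1}\le\min\{t_N,1/2\}$. Hence

$$c_{N-1}\Big(\frac1{t_{N-1}}-1\Big)+c_N\Big(\frac1{t_N}-1\Big)\ge\frac{21\bar\eta^2-\bar\eta^2/4}{t_{N-1}}>0,$$

which proves the claim. Finally $c_i\ge(\lambda_i^2-\eta_i^2)/2$, and (8) completes the proof. ■

**Lemma 5** *Suppose $G=0$. For every interior point $u$,*

$$\frac{\|u-(z-ag)\|^2}{2a}+E(u;x,g)\ \ge\ \frac{\|u-x^+\|^2}{2a}+\frac Q4-2\eta_1^2 .$$

**Proof.** View the left side as a function $\Psi(x,g)$ of the current pair. Expanding the square,

$$\Psi(x,g)=\frac{\|u-z\|^2}{2a}+B(u)+\frac a2\|g\|^2+g'(x-z)-B(x).$$

If step $i$ starts at the point $x$, it decreases $\Psi$ by

$$\Delta g_i'R_i-\frac a2\|\Delta g_i\|^2+\big[B(x+d_i)-B(x)-\nabla B(x)'d_i\big]-\lambda_i^2 .$$

By (7),

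$$\Delta g_i'R_i=(c_i+a\|\Delta g_i\|^2)/\tau_i\ge c_i+a\|\Delta g_i\|^2,$$

because either $\tau_i=1$ or $c_i>0$. By Lemma 1(b) and (6), the decrease is therefore at least

$$\omega(\lambda_i)-\eta_i\lambda_i\ge0.49\lambda_i^2-\eta_i\lambda_i\ge0.29\lambda_i^2-\tfrac54\eta_i^2 .$$

At the end $z-ag^+=x^+$, so Lemma 2 gives $\Psi(x^+,g^+)\ge\|u-x^+\|^2/(2a)-2\eta_{N+1}^2$. Add the decreases and apply (8). ■

### 4.2 Complexity Bounds

Let $\zeta_k$ be the error of $(x^k,g^k)$, and define

$$p^k=f(x^k)+\beta_kg^k,\qquad V_k=\frac{h\|p^k\|^2}{\beta_k}+3\zeta_k^2 .$$

Let $Q_k^{(a)}$ and $Q_k^{(b)}$ be the values of $Q$ for the two calls in iteration $k$.

**Proposition 1** *Under Assumptions 1-3, every pair $(x^k,g^k)$ is accurate, and*

$$(1+2\delta_k)V_{k+1}+\tfrac14\big(Q_k^{(a)}+Q_k^{(b)}\big)\le V_k+16\nu\delta_k^2. \tag{9}$$

**Proof.** We first check accuracy. Since $H(x^0)=\nabla^2b(x^0)+\sigma I$ and $\nabla B(x^0)=\nabla b(x^0)$,

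$$\zeta_0\le\frac1{1600}+\frac{D\|f(x^0)\|}{\beta_0}\le\bar\eta.$$

Assume $\zeta_k\le\bar\eta$. We drop the index $k$ and write $+$ for $k+1$. Let $\tilde\zeta$ be the error of $(x^+,\tilde g)$. Lemma 3 gives $\tilde\zeta\le\bar\eta/2$ and $\tilde\zeta^2\le Q^{(b)}/1600$. By Lemma 1(c) and the choice of $\delta$,

$$\zeta_+\le\frac{\tilde\zeta+\delta\sqrt{2\nu}}{1-\delta}\le\bar\eta,\qquad 3(1+2\delta)\zeta_+^2\le10\tilde\zeta^2+16\nu\delta^2. \tag{10}$$

We now follow the residual. Put

$$a=h\beta,\qquad d=x^+-x,\qquad e=\varphi(x^+)-\varphi(y),\qquad \hat y=x-hp .$$

Step (c) does not change the product $\beta g$, so $p^+=f(x^+)+\beta\tilde g$. Call (b) ends with residual zero, which means that $hp^+=he-d$. Expanding both sides verifies the identity

$$h^2\|p\|^2-h^2\|p^+\|^2=\|x^+-\hat y\|^2-h^2\|e\|^2+2h(p^+-p)'d .$$

Let $S=(\tilde g-g)'d+d'Md/\beta$. Assumption 2 gives $(p^+-p)'d\ge\mu\|d\|^2+\beta S$ and $h\|e\|\le\frac12\|x^+-y\|$. Hence

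$$h^2\|p\|^2-h^2\|p^+\|^2\ge\|x^+-\hat y\|^2-\tfrac14\|x^+-y\|^2+2h\mu\|d\|^2+2aS. \tag{11}$$

We bound the two copies of $aS$ separately. Lemma 4, applied to call (b), gives

$$S\ge Q^{(b)}/3-\zeta^2. \tag{12}$$

Since $M$ is monotone, Lemma 2 also gives

$$S\ge(\tilde g-g)'d=E(x^+;x,g)+E(x;x^+,\tilde g)\ge E(x^+;x,g)+\frac\sigma4\|d\|^2-2\tilde\zeta^2. \tag{13}$$

In call (a) we have $z-ag=\hat y$. So Lemma 5 with $u=x^+$ reads

$$\tfrac12\|x^+-\hat y\|^2+aE(x^+;x,g)\ge\tfrac12\|x^+-y\|^2+a\big(Q^{(a)}/4-2\zeta^2\big). \tag{14}$$

Substituting (12)-(14) into (11),

$$h^2\|p\|^2-h^2\|p^+\|^2\ge\tfrac14\|x^+-y\|^2+\Big(2h\mu+\frac{a\sigma}4\Big)\|d\|^2+a\Big(\frac{Q^{(a)}}4+\frac{Q^{(b)}}3-3\zeta^2-2\tilde\zeta^2\Big).$$

The coefficient of $\|d\|^2$ is at least $(\mu+\sigma\beta)/(8L)\ge8\delta$. Also $h^2\|p^+\|^2\le2\|d\|^2+\frac12\|x^+-y\|^2$. The first two terms on the right therefore sum to at least $4\delta h^2\|p^+\|^2$. Dividing by $a$,

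$$(1+4\delta)\frac{h\|p^+\|^2}\beta+\frac{Q^{(a)}}4+\frac{Q^{(b)}}3-2\tilde\zeta^2\le V .$$

We have $(1+4\delta)/\beta\ge(1+2\delta)/\beta_+$. Adding the second inequality of (10) and using $12\tilde\zeta^2\le Q^{(b)}/12$ gives (9). ■

**Proof of Theorem 2.** *The number of steps.* The function $\varphi$ is evaluated only at the interior points $x^k$ and $y^k$. Since $p^0=0$, we have $V_0\le3\bar\eta^2$. Also $16\nu\delta_k^2\le\bar\eta^2$. Summing (9) gives

$$\sum_{k<T}\big(Q_k^{(a)}+Q_k^{(b)}\big)\le4(T+3)\bar\eta^2 .$$

By Lemma 3, the number of Dikin steps is at most $2T+4(T+3)/49\le3T$.

*The gap.* We claim that $V_k\le32\nu\delta_k$. This holds for $k=0$, because the choice of $\beta_0$ makes $\delta_0=\bar\eta/(4\sqrt\nu)$. If it holds for $k$, then (9) gives

$$V_{k+1}\le32\nu\delta_k\,\frac{1+\delta_k/2}{1+2\delta_k}\le32\nu\delta_k(1-\delta_k)\le32\nu\delta_{k+1}.$$

The last inequality holds because neither term in the definition of $\delta_k$ falls by more than the factor $1-\delta_k$. Consequently,

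$$\|p^k\|^2\le64L\delta_k\nu\beta_k\le\nu\beta_k\Big(\mu+\frac{\nu\beta_k}{D^2}\Big).$$

For interior $u$, and by continuity for all $u\in K$, Lemma 2 now gives

$$f(x^k)'(x^k-u)=(p^k)'(x^k-u)+\beta_k(g^k)'(u-x^k)\le D\|p^k\|+3\nu\beta_k .$$

This proves (5).

*The number of iterations.* By (5), it is enough to reach $\nu\beta_k\le\bar\varepsilon$. Here $\bar\varepsilon=\varepsilon/4$ in case (a) and $\bar\varepsilon=\varepsilon^2/(8\mu D^2)$ in case (b).

An iteration with $\delta_k=\bar\eta/(4\sqrt\nu)$ lowers $\log\beta_k$ by at least $\delta_k$. Before the target is reached there are at most

$$1+3200\sqrt\nu\,\log(\nu\beta_0/\bar\varepsilon)=O\big(\sqrt\nu\log(2\nu\Gamma/\varepsilon)\big)$$

such iterations.

Every other iteration raises $1/(\nu\beta_k)$ by at least $1/(64LD^2)$, and lowers $\log\beta_k$ by at least $\mu/(64L)$. In case (a) there are thus at most $1+256LD^2/\varepsilon$ of them. In case (b), at most $1+64L/\mu$ of them have $\nu\beta_k\ge\mu D^2$, and at most $1+64(L/\mu)\log(\mu D^2/\bar\varepsilon)$ come afterwards. ■

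**Examples:** In each case we start from a point as in Assumption 3.

1. *Polytopes.* With $m$ inequalities, any Lipschitz monotone problem is solved in $O(LD^2/\varepsilon+\sqrt m\log(2m\Gamma/\varepsilon))$ Dikin steps. This includes problem (2).

2. *Affine problems.* If $f$ is affine and monotone, take $\varphi$ constant and $L=\varepsilon/D^2$. The bound becomes $O(\sqrt\nu\log(2\nu\Gamma/\varepsilon))$. Likewise, the bilinear coupling in a convex-concave saddle point problem can be placed in $M$, where it does not affect $L$.

3. *Jacobian similarity.* Let $\nabla f(x)$ have positive definite symmetric part $P(x)$ and skew part $N(x)$. Suppose $P(y)\preceq\rho P(x)$ for all $x,y\in K$, as in [20], and $\|P(x)^{-1/2}N(x)P(x)^{-1/2}\|\le\kappa$. Change variables so that $P(x^0)=I$, and measure $D$ and $\Gamma$ in the new variables. Then we may take $M=0$, $\mu=1/\rho$ and $L=\rho\sqrt{1+\kappa^2}$. For $\varepsilon\le D^2/\rho$, the bound is
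$$O\big((\rho^2\sqrt{1+\kappa^2}+\sqrt\nu)\log(2\nu\Gamma/\varepsilon)\big).$$

### 4.3 Both Terms Are Needed

The two arguments below are of standard types; see [15] for the first and [19] for the second. We include them to match the setting of Theorem 2.

**Proposition 2**

*(a) Let $0<\mu\le L/2$, $T\ge1$ and $M=0$. Let $K$ be the ball of diameter $D$ centered at the origin in dimension $n\ge3T+1$, so that $\nu=1$. For every deterministic method that evaluates $\varphi$ at $T$ points, some $\varphi$ satisfying Assumption 2 forces its output $x\in K$ to have*
$$C_p(x)\ge\tfrac1{32}\mu D^2e^{-6T\mu/L}.$$

*(b) Let $K=[0,1]^n$ with the logarithmic barrier, so that $\nu=2n$. Let $f(x)=\mathbf 1+\mu x$ with $\mu\ge0$. Any sequence that starts at the center and moves within Dikin ellipsoids of radius $1/2$ needs at least $\sqrt n\log(n/(2\varepsilon))$ steps to reach $C_p\le\varepsilon$.*

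**Proof.** (a) Put $\ell=(L-\mu)/2$ and $q=\ell/(\ell+\mu)$, so that $q\ge e^{-3\mu/L}$. Let $Z$ be the lower shift matrix of order $2T$. Let $\xi_j=\xi_1q^{j-1}$ for $j\le2T$, scaled so that $\|\xi\|=D/4$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_{2T}$, set

$$\varphi(x)=\mu x+\ell\,U(I-Z)U'x-(\mu+\ell)\xi_1u_1 .$$

This function satisfies Assumption 2 and vanishes at $x^*=U\xi$.

Count the output as query $T+1$. Choose each $u_j$ orthogonal to the earlier columns and to the first $\min\{j,T+1\}$ queries. The answer to query $k$ then depends only on $u_1,\dots,u_k$, so the choice can be made as the method runs. The output $x$ is orthogonal to $u_j$ for all $j>T$. Hence

$$\|x-x^*\|^2\ge\sum_{j>T}\xi_j^2\ge q^{2T}D^2/32,$$

and the claim follows from $C_p(x)\ge\mu\|x-x^*\|^2$.

(b) A step $d$ lowers $\sum_i\log x_i$ by at most $2\sum_i|d_i|/x_i\le\sqrt n$. After $k$ steps,

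$$C_p(x)\ge\sum_ix_i\ge n\Big(\prod_ix_i\Big)^{1/n}\ge\frac n2e^{-k/\sqrt n}.\ ■$$

Part (a) matches the first term of Theorem 2(b) when $\varepsilon\le\mu D^2/100$. Taking $\mu=100\varepsilon/D^2$ in it matches the first term of Theorem 2(a) when $\varepsilon\le LD^2/200$. Part (b), with $\mu\le L=1$, $n\ge4$ and $\varepsilon\le1$, matches the second term.

## 5 Conclusions

The short step affine scaling method can fail under arbitrarily small asymmetry. With centering and an extragradient step, a method built from the same kind of linear system solves every Lipschitz monotone problem on a compact set with a self-concordant barrier. From a point near the analytic center, it attains the optimal first order rates with at most three Dikin steps per iteration on average. The constraints add only the cost of one path following run.

The method needs the constants $L$, $\mu$ and $D$. Our numerical constants were chosen to simplify the proofs, and we have not tested the method computationally. Two questions remain open. The first is whether the term in $\sqrt\nu$ can be removed from the count of function evaluations while keeping the bound on linear systems. The second is whether symmetric problems admit the accelerated bound $O((\sqrt{L/\mu}+\sqrt\nu)\log(1/\varepsilon))$.
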